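# The price of sharing dual variables: Sharp rates for Gaussian process-based uncertainty bounds under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal worst-case bound for kernel regression under bounded noise is an infimum of Gaussian process bounds, each of which defines a closed-form tube over the whole input domain. The best noise parameters, however, depend on the test point and on the direction. This paper determines what is lost when only $K$ tubes are available. We consider $N$ multi-output measurements, a Matérn-$\nu$ kernel in dimension $d$, and point-wise bounded noise that fills its bounding set. The optimal bound then shrinks as $N^{-\nu/(\nu+d)}$, but a single tube attains at best the square root of this rate. We find the sharp rate for every $K$ under the best choice of training inputs. The lower bound holds for every ellipsoidal relaxation of the prior information, and diagonal noise covariances attain it. For uniformly random inputs a single tube is slower still, with sharp rate $N^{-\nu/(2\nu+3d)}$ if $\nu<d/2$.

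## I. Introduction

Under bounded noise, the tightest uncertainty set for a kernel regression model consists of the values of all functions that are consistent with the data and the prior information [2]. Lahr et al. [1], extending [3], showed that its support function is an infimum of Gaussian process (GP) bounds over a vector $\sigma$ of noise parameters. Each fixed $\sigma$ gives an ellipsoidal tube that is valid at all test points [1, Corollary 1]; the closed-form bound of [4] is one example. Exactness is established when $\sigma$ is optimized anew for each test point and direction. This leaves open whether one well-tuned tube, a few tubes, or a richer GP model could be nearly as tight.

We show that they cannot, and we quantify the loss. Our main result is a lower bound on the size of the intersection of any $K$ tubes, together with a construction within the family of [1] that matches it up to constants (Section III). Thus correlated noise models, nonzero means and retuned kernels cannot improve the best attainable rate. We compare with earlier work in Section IV and evaluate the exponents for an example in Section V. The proofs are in the Appendix.

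*Notation.* The Euclidean norm is $|\cdot|$, and $\mathbb B(x,r)$ is an open Euclidean ball. The norm of the Reproducing Kernel Hilbert Space (RKHS) $\mathcal H_k$ is $\|\cdot\|$. Stacked vectors are written $[v_i]_{i=1}^N$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $K$.

## II. Problem setting

An unknown function $f^{\rm tr}:\mathbb R^d\to\mathbb R^{n_f}$ is measured at inputs in $\mathcal X\doteq[0,1]^d$:
$$y_i=f^{\rm tr}(x_i)+w_i,\qquad |w_i|<1,\qquad i=1,\dots,N. \tag{1}$$
The uncertainty bounds use only the constraint on $|w_i|$. To assess their size, we need to say how the noise is generated.

**Assumption 1.** The $w_i$ are independent and identically distributed, with a density on $\mathbb B(0,1)$ that is bounded above and below by positive constants.

This covers uniform and truncated Gaussian noise. The mean need not be zero.

**Assumption 2.** Up to equivalence of norms, $\mathcal H_k$ is the Sobolev space $H^s(\mathbb R^d;\mathbb R^{n_f})$, where $s=\nu+d/2$, $\nu>0$ and $\nu\ne1$. Moreover, $\|f^{\rm tr}\|<\Gamma_f$ for a known $\Gamma_f$.

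Independent outputs with Matérn-$\nu$ kernels are the standard example. We set
$$\bar\nu\doteq\min\{\nu,1\},\qquad \eta\doteq(\Gamma_f-\|f^{\rm tr}\|)/2.$$

The prior information and the residual of a function $f$ are
$$\mathcal A\doteq\{(f,u):\|f\|\le\Gamma_f,\ |u_i|\le1\ \forall i\},\qquad u(f)\doteq[y_i-f(x_i)]_{i=1}^N.$$
The optimal uncertainty set is $\mathcal Y(x)\doteq\{f(x):(f,u(f))\in\mathcal A\}$.

**Definition 1.** A *relaxation* is a continuous convex quadratic function $q:\mathcal H_k\times\mathbb R^{n_fN}\to\mathbb R$ with $q\le0$ on $\mathcal A$. Its *tube* is
$$\mathcal Y_q(x)\doteq\{f(x):f\in\mathcal E_q\},\qquad \mathcal E_q\doteq\{f:q(f,u(f))\le0\}.$$

Every $\mathcal Y_q(x)$ is convex and contains $\mathcal Y(x)$. Two cases are of particular interest.

1. *Dual tubes.* For $\sigma\in\mathbb R^N_{>0}$, let
$$q_\sigma(f,u)\doteq\|f\|^2-\Gamma_f^2+\sum_{i=1}^N\sigma_i^{-2}(|u_i|^2-1). \tag{2}$$
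By [1, Appendices B and C], its tube is the ellipsoid with support function $h^\top\mu_\sigma(x)+\beta_\sigma\sqrt{h^\top\Sigma_\sigma(x)h}$. Here $\mu_\sigma,\Sigma_\sigma$ are the GP posterior mean and covariance for noise variances $\sigma_i^2$, and $\beta_\sigma^2=-\min_f q_\sigma(f,u(f))$.

2. *General GP tubes.* Let $q(f,u)=\|f-\bar f\|_{\mathcal H'}^2+(u-\bar u)^\top P(u-\bar u)-\Gamma^2$, with an RKHS $\mathcal H'\supseteq\mathcal H_k$, arbitrary means $\bar f,\bar u$, a positive-semidefinite matrix $P$, and any $\Gamma$ that makes $q\le0$ on $\mathcal A$. The resulting GP tube contains $\mathcal Y_q$, so our lower bounds apply to it.

For a finite family $\mathcal F$ of relaxations, let $\mathcal Y_{\mathcal F}(x)\doteq\bigcap_{q\in\mathcal F}\mathcal Y_q(x)$. Its inner and outer radii are
$$\underline W_{\mathcal F}(x)\doteq\sup\{a\ge0:\mathbb B(f^{\rm tr}(x),a)\subseteq\mathcal Y_{\mathcal F}(x)\},\qquad 
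\overline W_{\mathcal F}(x)\doteq\sup_{v\in\mathcal Y_{\mathcal F}(x)}|v-f^{\rm tr}(x)|.$$
For a single relaxation we write $\underline W_q$.

Throughout, $\delta\in(0,1)$ is fixed, and *on most of $\mathcal X$* means on a subset of volume at least $1-\delta$. Constants may depend on $\delta$, the kernel, the dimensions, $\Gamma_f$, $\eta$, the density bounds and the parameter $\gamma$ below.

## III. Main result

For $\gamma\ge1$, define the length scales
$$\ell\doteq N^{-1/(2\nu\gamma+d)},\qquad r_*\doteq N^{-1/(\nu+d)}$$
and the rate
$$R_\gamma(N,K)\doteq\begin{cases}(NK^\gamma)^{-\nu/(2s\gamma+d)},&K\le\ell^{-d},\\[2pt] \max\{\ell^\nu(K\ell^d)^{-\bar\nu/d},\ r_*^\nu\},&K\ge\ell^{-d}.\end{cases} \tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N,K\ge1$.*

*i) Let the inputs be arbitrary, possibly depending on the noise. With probability at least $1-\delta$, every family $\mathcal F$ of at most $K$ relaxations satisfies*
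$$\underline W_{\mathcal F}(x)\ge c\,R_1(N,K)\quad\text{on most of }\mathcal X.$$

*ii) There are deterministic inputs for which, with probability at least $1-\delta$, some family $\mathcal F$ of at most $K$ dual tubes satisfies*
$$\overline W_{\mathcal F}(x)\le C\,R_1(N,K)\quad\text{on most of }\mathcal X.$$

For $K=1$ the rate is $N^{-\nu/(2\nu+2d)}$. This is exactly the square root of the rate $r_*^\nu$ of the optimal set.

In i), the family may be chosen with knowledge of the data and of $f^{\rm tr}$. The family constructed for ii) depends on the noise realization, but the rate does not require that knowledge. Indeed, the diameter of $\mathcal Y_{\mathcal F}(x)$ is determined by the data and lies between $\overline W_{\mathcal F}(x)$ and $2\overline W_{\mathcal F}(x)$. Approximately minimizing its $(1-\delta)$-quantile over families therefore attains the same rate.

The inputs in ii) consist of repeated measurements on two grids. Random inputs incur an additional loss.

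**Theorem 2.** *Let Assumptions 1 and 2 hold. Let the inputs be independent, uniform on $\mathcal X$ and independent of the noise, and set $\gamma_{\rm u}\doteq1+d/(2\nu+d)$.*

*i) The lower bound of Theorem 1 holds with $R_\gamma$ in place of $R_1$, where $\gamma=\gamma_{\rm u}$ if $\nu<d/2$, and $\gamma$ is any number in $(1,1+d/(4\nu))$ otherwise.*

*ii) The upper bound of Theorem 1 holds for these inputs with $R_{\gamma_{\rm u}}$ in place of $R_1$.*

Theorem 2 is sharp for every $K$ when $\nu<d/2$; one tube then has rate $N^{-\nu/(2\nu+3d)}$. For $\nu>d/2$, it shows that one tube is polynomially worse than in Theorem 1, but it does not identify the exact exponent.

Both upper bounds also hold on all of $\mathcal X$ if $N\ge2$ is replaced by $N/\log N$ in the rate, with the grids of Theorem 1 adjusted accordingly.

By (3), the number of tubes that is necessary and sufficient for the optimal rate is, in the sharp cases, of order
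$$K^\star\doteq\ell^{-d}(\ell/r_*)^{\nu d/\bar\nu}. \tag{4}$$
Re-optimizing a single ellipsoid at each test point does not achieve that rate.

**Corollary 1.** *In the setting of Theorem 1 i), with $\gamma=1$, or of Theorem 2 i), the following holds with probability at least $1-\delta$. On most of $\mathcal X$, the set $\mathcal Y_q(x)$ has width at least $cN^{-\nu/(2\nu\gamma+d)}$, simultaneously for all relaxations $q$ and all directions.*

*In the settings of statements ii), with their values of $\gamma$, one dual tube per test point attains this order on most of $\mathcal X$, with probability at least $1-\delta$.*

*Illustrative example.* Take two scalar measurements at the same input, with noise values $\pm(1-t)$. The two noise constraints confine the error $g=f(x)-f^{\rm tr}(x)$ to $[-t,t]$. Averaging them with weights $(1\pm b)/2$ gives instead
$$g^2-2b(1-t)g\le2t-t^2.$$
The endpoints of this interval have product $-(2t-t^2)$ for every $b$. Either endpoint can be made exact, but the width is always at least $2\sqrt{2t-t^2}$. The lower bounds rest on showing that this obstruction persists for all relaxations, and that it also acts between different test points.

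## IV. Discussion

*1) Optimal deterministic bounds.* The results in [1]–[3] characterize the optimal bound at a given test point and direction. Theorem 1 shows how far the order of these quantifiers can be changed. Its limiting exponent $\nu/(\nu+d)$ is familiar from boundary estimation and regression with irregular errors [5], [6], and we do not claim it as new. The contribution is the rate of the relaxations and its dependence on $K$. The proofs use bump functions, as is customary for minimax lower bounds, and a one-sided version of the norming-set argument for local polynomial reproduction [17, Ch. 3].

*2) Ellipsoidal outer bounds.* Aggregating noise constraints with scalar weights goes back at least to Fogel and Huang [7], and it underlies the relaxed Chebyshev center [8]. For concentric ellipsoids, the associated semidefinite relaxation loses only a logarithmic factor [9], and the case of two ellipsoids can be solved exactly [10]. Concentric constraints correspond to the least informative data. Our results concern data for which the constraints barely overlap, and there the loss is polynomial. We are not aware of earlier sharp rates in this regime.

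Definition 1 requires a relaxation to contain the *prior* set $\mathcal A$. The lower bounds therefore do not restrict ellipsoids that only enclose the data-consistent set, such as those in [11]. Nor do they restrict bounds with a separate 1-norm noise term [2], [12].

*3) Other kernels and finite-dimensional hypothesis spaces.* Part of the obstruction needs no Sobolev structure. Let $k$ be any bounded kernel with $\|f^{\rm tr}\|<\Gamma_f$. Under Assumption 1, with probability at least $1-\delta$, every tube has width at least
$$c\sqrt{h^\top k(x,x)h/N} \tag{5}$$
at every $x$ and in every unit direction $h$ (Appendix B). This includes linear regression, where exact membership sets shrink as $1/N$ up to logarithms under suitable excitation [13].

*4) Probabilistic bounds.* The exponent $\nu/(2\nu+d)$ in Corollary 1 is the point-wise minimax exponent under Gaussian noise, cf. [14]. A single ellipsoid thus gives up the entire gain in rate offered by the sharp edge of the noise distribution. Recent work gives probabilistic bounds for non-Gaussian noise [15] and lower bounds for sequential confidence intervals under Gaussian noise [16]. Unlike the latter, our gap is not information-theoretic: the data determine a much smaller set, and the loss comes from the relaxation.

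## V. Application example

Consider learning residual dynamics with $d=4$ inputs, any fixed number of outputs and a Matérn-$3/2$ kernel. Since $\nu<d/2$, both theorems are sharp and give the following orders.

| Quantity | Best inputs | Uniform inputs |
|---|---|---|
| Radius of one tube | $N^{-3/22}$ | $N^{-1/10}$ |
| Radius of one ellipsoid per test point | $N^{-3/14}$ | $N^{-21/122}$ |
| Radius of the optimal set | $N^{-3/11}$ | $N^{-3/11}$ |
| Tubes needed for the optimal rate | $N^{62/77}$ | $N^{578/671}$ |

With uniform inputs, certifying accuracy $\varepsilon$ takes on the order of $\varepsilon^{-11/3}$ samples with the optimal bound. It takes on the order of $\varepsilon^{-10}$ samples with the best single tube.

## VI. Conclusions

The dependence of the dual variables in [1] on the test point and the direction cannot be removed without a polynomial loss. Under the best choice of inputs, this loss is given by (3), and no richer ellipsoidal relaxation reduces its order. The exact exponent for uniform inputs and $\nu>d/2$ remains open.

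## Appendix

Given $N$, $K$ and $\gamma$, define
$$K_0\doteq\min\{K,\ell^{-d}\},\qquad r\doteq(NK_0^\gamma)^{-1/(2s\gamma+d)},$$
$$\tau\doteq K_0r^{2s},\qquad \rho\doteq r\tau^{(\gamma-1)/d},\qquad M_0\doteq\frac{r^{2\nu}}{\tau}=\frac1{K_0r^d}.$$
The product $K_0r^d$ increases with $K_0$ and equals one at $K_0=\ell^{-d}$, where $r=\ell$. Hence $M_0\ge1$, with equality if $K\ge\ell^{-d}$. Also $\tau\le r^{2\nu}\le1$ and $\rho\le r$. Substitution gives
$$Nr^d\tau^\gamma=N\rho^d\tau=Nr_*^{d+\nu}=1,\qquad R_\gamma=\max\{r^\nu(K_0/K)^{\bar\nu/d},\,r_*^\nu\}. \tag{6}$$

We write $[g]_D$ for the Sobolev–Slobodeckij seminorm of order $s$ on $D$. Its square is $\sum_{|\alpha|=s}\int_D|\partial^\alpha g|^2$ for integer $s$, and otherwise
$$\sum_{|\alpha|=\lfloor s\rfloor}\int_D\int_D\frac{|\partial^\alpha g(x)-\partial^\alpha g(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx'.$$

### A. Auxiliary results for the lower bounds

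Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and compact support in $\mathbb B(0,1)$. Let $\psi_{z,\zeta}\doteq\psi((\cdot-z)/\zeta)$. For $0<\zeta\le1$, and for smooth $g_j$ with disjoint compact supports,
$$\|g((\cdot-z)/\zeta)\|\le C\zeta^{-\nu}\|g\|,\qquad \Big\|\sum_jg_j\Big\|^2\le C\sum_j\|g_j\|^2. \tag{7}$$
The first inequality follows by scaling the Fourier integral. The second holds because at most two summands contribute to each difference in the seminorm.

**Lemma 1.** *Let $q$ be a relaxation with quadratic part $Q$. Let $(f_0,u)\in\mathcal A$ with $\|f_0\|\le\Gamma_f-\eta$, let $S\doteq-q(f_0,u)\ge0$, and let $t\in(0,1)$. Then*
$$Q(g,0)\le\frac{S}{\eta^2}\|g\|^2,\qquad Q(0,v)\le\frac St\max_i|v_i|^2$$
*for all $g\in\mathcal H_k$ and all $v$ such that $v_i=0$ whenever $|u_i|>1-t$.*

*Proof.* We use the identity
$$q(\xi+\xi')+q(\xi-\xi')=2q(\xi)+2Q(\xi'). \tag{8}$$
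If $\|g\|=\eta$, then $(f_0\pm g,u)\in\mathcal A$, so $Q(g,0)\le S$. The first claim follows by homogeneity.

For the second, assume $\max_i|v_i|\le1$. Set $u_i'=u_i''=u_i$ if $|u_i|>1-t$. Otherwise set $u_i'=0$ and $u_i''=u_i/(1-t)$. Then $u=tu'+(1-t)u''$, and the points $(f_0,u'\pm v)$ and $(f_0,u'')$ lie in $\mathcal A$. By (8), $q(f_0,u')\le-Q(0,v)$. Convexity now gives
$$-S\le t\,q(f_0,u')+(1-t)\,q(f_0,u'')\le-tQ(0,v).\qquad\square$$

Call a finite set $Z\subset\mathcal X$ *$t$-slack* if there is a function $f_0$ such that:

- $(f_0,u(f_0))\in\mathcal A$ and $\|f_0\|\le\Gamma_f-\eta$;
- $f_0=f^{\rm tr}$ on $Z$;
- $|y_i-f_0(x_i)|\le1-t$ whenever $\operatorname{dist}(x_i,Z)<r$.

**Lemma 2.** *There is $c_0>0$ such that the following holds for every relaxation $q$, every $t\in(0,1)$ and every $t$-slack set $Z=\{z_1,\dots,z_M\}$.*

*a) If $M\ge2$ and all mutual distances are at least $2r$, then*
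$$\max_j\underline W_q(z_j)\ge c_0\min\{r^\nu,\sqrt{Mt}\}.$$

*b) If $M=2$ and $\omega\doteq\min\{1,|z_1-z_2|/r\}$, then*
$$\max_j\underline W_q(z_j)\ge c_0\,\omega^{\bar\nu}\min\{r^\nu,\sqrt t\}.$$

*c) The set $\mathcal Y_q(z_1)$ has width at least $c_0\min\{r^\nu,\sqrt t\}$ in every direction.*

*Proof.* Apply Lemma 1 at $(f_0,u(f_0))$. Put $v(g)\doteq[g(x_i)]_{i=1}^N$. Since $Q$ is positive semidefinite,
$$\tilde Q(g)\doteq Q(g,-v(g))\le2Q(g,0)+2Q(0,v(g)).$$
Thus every $g$ supported in $\bigcup_j\mathbb B(z_j,r)$ satisfies
$$\tilde Q(g)\le2S\big(\eta^{-2}\|g\|^2+t^{-1}\sup|g|^2\big). \tag{9}$$
Moreover, by (8),
$$\tilde Q(g)\le S\quad\Longrightarrow\quad f_0+g\in\mathcal E_q\ \text{ or }\ f_0-g\in\mathcal E_q. \tag{10}$$
For a unit vector $h$ and small $c_0$, the function $g=c_0\min\{r^\nu,\sqrt t\}\psi_{z_1,r}h$ satisfies $\tilde Q(g)\le S$ by (7) and (9). Since also $f_0\in\mathcal E_q$, this proves c).

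For a) and b), take any finite $a>\max_j\underline W_q(z_j)$; if none exists, there is nothing to prove. Some point of $\mathbb B(f_0(z_j),a)$ lies outside the convex set $\mathcal Y_q(z_j)$. Separating it from that set gives a unit vector $h_j$ with $h_j^\top(f(z_j)-f_0(z_j))<a$ for all $f\in\mathcal E_q$. By (10), for any numbering of the points,
$$\tilde Q(g)\le S\quad\Longrightarrow\quad\min\{h_1^\top g(z_1),\,-h_2^\top g(z_2)\}<a. \tag{11}$$

a) Let $g_j\doteq\psi_{z_j,r}h_j$. The supports are disjoint, so Lemma 1 gives $Q(0,\sum_j\pm v(g_j))\le S/t$ for all choices of signs. Averaging over the signs yields $\sum_jQ(0,v(g_j))\le S/t$.

Number the points so that the two smallest terms come first. Their sum is at most $2S/(Mt)$, and hence
$$\tilde Q(g_1-g_2)\le CS\big(r^{-2\nu}+(Mt)^{-1}\big).$$
Applying (11) to $c_0\min\{r^\nu,\sqrt{Mt}\}(g_1-g_2)$ proves the claim.

b) If $\nu<1$ or $\omega=1$, let $\chi_1\doteq\omega^\nu\psi_{z_1,\omega r}$. Otherwise let
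$$\chi_1(x)\doteq\psi_{z_1,r}(x)\Big(\omega+\frac{(z_1-z_2)^\top(x-z_1)}{|z_1-z_2|\,r}\Big).$$
In both cases, $\chi_1$ is supported in $\mathbb B(z_1,r)$, and
$$\chi_1(z_1)=\omega^{\bar\nu},\quad \chi_1(z_2)=0,\quad |\chi_1|\le2,\quad \|\chi_1h_1\|\le Cr^{-\nu},$$
where the last bound follows from (7). Define $\chi_2$ symmetrically. By (9), we may apply (11) to $c_0\min\{r^\nu,\sqrt t\}(\chi_1h_1-\chi_2h_2)$, which proves the claim. $\square$

**Lemma 3.** *Consider the setting of Theorem 1 i), with $\gamma=1$, or of Theorem 2 i). There is a constant $\epsilon_0\in(0,1/4]$ such that, with probability at least $1-\delta$, some $T\subseteq\mathcal X$ of volume at least $1-\delta/2$ has the following property: every subset of $T$ with at most $2M_0$ points is $\epsilon_0\tau$-slack.*

*Proof.* Put $t\doteq\epsilon_0\tau$ and $I\doteq\{i:|w_i|>1-2t\}$. Then $\Pr(i\in I)\le C\epsilon_0\tau$. The constants in this proof do not depend on $\epsilon_0$. By Markov's inequality, it suffices to construct $T$ with $\mathbb E\operatorname{vol}(\mathcal X\setminus T)\le\delta^2/2$.

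*Arbitrary inputs.* Let $T\doteq\mathcal X\setminus\bigcup_{i\in I}\mathbb B(x_i,r)$ and $f_0=f^{\rm tr}$. Every finite subset of $T$ is $t$-slack. The expected volume removed is at most $C\epsilon_0N\tau r^d=C\epsilon_0$, so a small $\epsilon_0$ suffices.

*Uniform inputs.* Here we perturb $f^{\rm tr}$ to move the residuals with $i\in I$ away from the boundary. Each admissible $\gamma$ can be written as
$$\gamma=1+\frac{\theta d}{2\nu\theta+d},\qquad 0<\theta\le1,\quad 2\nu\theta<d.$$
For $i\in I$ and $x\in\mathcal X$, define
$$\rho_i\doteq\min\Big\{\rho,\ \tfrac12\min_{j\in I\setminus\{i\}}|x_i-x_j|\Big\},\qquad A(x)\doteq\sum_{i\in I:\ |x_i-x|<r}\rho_i^{-2\nu}.$$
Condition on $x_i$ and on $i\in I$. For $\zeta\le\rho$, a union bound and (6) show that $\rho_i<\zeta$ has probability at most $CN\tau\zeta^d=C(\zeta/\rho)^d$. Since $2\nu\theta<d$, the conditional mean of $\rho_i^{-2\nu\theta}$ is at most $C\rho^{-2\nu\theta}$. Subadditivity of $a\mapsto a^\theta$ then gives
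$$\mathbb EA(x)^\theta\le CN\tau r^d\rho^{-2\nu\theta}=C\tau^{-(\gamma-1)(1+2\nu\theta/d)}r^{-2\nu\theta}=C(\tau r^{2\nu})^{-\theta}.$$
Let
$$T\doteq\{x\in\mathcal X:A(x)\le(\epsilon_0\tau r^{2\nu})^{-1}\}\setminus\bigcup_{i\in I}\mathbb B(x_i,\rho).$$
By Markov's inequality and (6), $\mathbb E\operatorname{vol}(\mathcal X\setminus T)\le C(\epsilon_0^\theta+\epsilon_0)$.

For $Z\subseteq T$ with at most $2M_0$ points, let $I_Z\doteq\{i\in I:\operatorname{dist}(x_i,Z)<r\}$ and
$$f_0\doteq f^{\rm tr}+t\sum_{i\in I_Z}\psi_{x_i,\rho_i}\frac{w_i}{|w_i|}.$$
The bumps have disjoint supports and vanish on $T$. By (7),
$$\|f_0-f^{\rm tr}\|^2\le Ct^2\sum_{z\in Z}A(z)\le C\epsilon_0\tau M_0r^{-2\nu}=C\epsilon_0,$$
which is at most $\eta^2$ for small $\epsilon_0$.

It remains to check the residuals. For $i\in I_Z$, the residual has norm $|w_i|-t\le1-t$. For $i\in I\setminus I_Z$, it is unchanged. For $i\notin I$, its norm is at most $(1-2t)+t$. Hence $Z$ is $t$-slack. $\square$

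### B. Proof of the lower bounds

*1) Statements i) of Theorems 1 and 2.* It suffices to treat each term of the maximum in (6) separately.

For the term $r_*^\nu$, remove from $\mathcal X$ all balls $\mathbb B(x_i,r_*)$ with $|w_i|>1-\epsilon r_*^\nu$. The expected volume removed is at most $C\epsilon$. Let $x$ be a remaining point and $|v|\le\epsilon r_*^\nu$. The function $f^{\rm tr}+\psi_{x,r_*}v$ satisfies all noise constraints, and by (7) it satisfies the norm constraint if $\epsilon$ is small. Thus $\mathcal Y(x)$, and with it every tube, contains $\mathbb B(f^{\rm tr}(x),\epsilon r_*^\nu)$. Markov's inequality gives the claim.

For the other term, take $T$ and $t=\epsilon_0\tau$ from Lemma 3. For $\epsilon\in(0,1)$, put
$$\kappa\doteq\epsilon\sqrt{M_0}\,(K_0/K)^{\bar\nu/d},\qquad a\doteq c_0\kappa\sqrt t=c_0\epsilon\sqrt{\epsilon_0}\;r^\nu(K_0/K)^{\bar\nu/d}.$$
Given a relaxation $q$, we cover the set $G_q\doteq\{x\in T:\underline W_q(x)<a\}$.

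- Suppose $\kappa\le1$. Since $t\le r^{2\nu}$, Lemma 2 b) shows that any two points of $G_q$ are closer than $r\kappa^{1/\bar\nu}$. So $G_q$ lies in a ball of volume $Cr^d\kappa^{d/\bar\nu}$.
- Suppose $\kappa>1$, and let $M\doteq\lceil\kappa^2\rceil$. Then $2\le M\le2M_0$ and $a\le c_0\min\{r^\nu,\sqrt{Mt}\}$. By Lemma 2 a), $G_q$ contains no $M$ points at mutual distances at least $2r$. So it is covered by at most $M-1$ balls of radius $2r$, of total volume at most $Cr^d\kappa^2$.

If $K>K_0$, then $M_0=1$ and $\kappa<1$. The covering volume is at most $C\epsilon^{d/\bar\nu}r^dK_0/K\le C\epsilon/K$.

If $K=K_0$, the covering volume is at most $Cr^d\max\{\kappa,\kappa^2\}\le C\epsilon r^dM_0=C\epsilon/K$.

Choose $\epsilon$ so that $C\epsilon\le\delta/2$. For any family $\mathcal F$ of at most $K$ relaxations, removing their covers from $T$ leaves volume at least $1-\delta$. On that set, $\underline W_{\mathcal F}=\min_{q\in\mathcal F}\underline W_q\ge a$. $\square$

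*2) Lower bound in Corollary 1.* Take $K=\lceil\ell^{-d}\rceil$, so that $r=\ell$ and $\tau=\ell^{2\nu}$. Apply Lemma 2 c) at each point of the set $T$ from Lemma 3. $\square$

*3) Proof of (5).* Lemma 1 and implication (10) hold in any RKHS. Take $f_0=f^{\rm tr}$ and $t=1-\max_i|w_i|$. Then (9) holds for all $g$, and a union bound gives $t\ge c/N$ with probability at least $1-\delta$. We may assume $h^\top k(x,x)h>0$. Apply (10) to
$$g=c\sqrt t\;\frac{k(\cdot,x)h}{\sqrt{h^\top k(x,x)h}}.$$
It satisfies $\|g\|=c\sqrt t$ and $\sup|g|\le C\|g\|$, so $\tilde Q(g)\le S$ for small $c$. The width is therefore at least $h^\top g(x)=c\sqrt{t\,h^\top k(x,x)h}$. $\square$

### C. Auxiliary results for the upper bounds

In terms of the error $g=f-f^{\rm tr}$, the constraint functions are
$$\phi_0(g)\doteq\|f^{\rm tr}+g\|^2-\Gamma_f^2,\qquad\phi_i(g)\doteq|w_i-g(x_i)|^2-1.$$
For real functions $F,G$ on $\mathcal H_k$, write $F(g)\preceq G(g)$ if there are $\lambda_0,\dots,\lambda_N\ge0$, *independent of $g$*, such that
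$$F(g)\le G(g)+\sum_{i=0}^N\lambda_i\phi_i(g)\qquad\text{for all }g\in\mathcal H_k.$$
This relation is transitive and is preserved by sums and nonnegative multiples. Since $\|g\|^2\le4\Gamma_f^2+2\phi_0(g)$ and $[g]_{\mathcal X}\le C\|g\|$, we have
$$[g]_{\mathcal X}^2\preceq C,\qquad [g]_{\mathcal X}\le1+[g]_{\mathcal X}^2\preceq C. \tag{12}$$

**Lemma 4.** *If $F(g)\preceq a$ for a number $a>0$, then there is $\sigma\in\mathbb R_{>0}^N$ such that $F(f-f^{\rm tr})\le2a$ for all $f\in\mathcal E_{q_\sigma}$.*

*Proof.* We have $\sum_{i=0}^N\phi_i\ge-(\Gamma_f^2+N)$. Adding $a/(\Gamma_f^2+N)$ to each multiplier therefore gives $F\le2a+\sum_i\lambda_i\phi_i$ with all $\lambda_i>0$. For $\sigma_i^2\doteq\lambda_0/\lambda_i$, the last sum equals $\lambda_0q_\sigma(f,u(f))$. $\square$

Let $\mathcal P$ be the space of $\mathbb R^{n_f}$-valued polynomials of degree less than $s$. We use two standard facts on the unit cube. First, the $H^s$-distance from $g$ to $\mathcal P$ is at most a constant times the seminorm of $g$ (the Bramble–Hilbert lemma, including fractional orders [18]). Second, $H^s$ embeds into the Hölder space $C^{0,\bar\nu}$, since $\nu\ne1$.

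By scaling, for every cube $D\subseteq\mathcal X$ of side $\zeta$ and every $g\in\mathcal H_k$, there is $P_g\in\mathcal P$ with
$$\max_D|g-P_g|\le C\zeta^\nu[g]_D. \tag{13}$$
Using also the equivalence of norms on $\mathcal P$, we obtain for $x,x'\in D$
$$|g(x)-g(x')|\le C\big(|x-x'|/\zeta\big)^{\bar\nu}\big(\max_D|g|+\zeta^\nu[g]_D\big). \tag{14}$$

Divide each cube $D$ into $L^d$ congruent *subcubes*. The constant $L$ is chosen so that $|P(x)-P(x')|\le\frac18\max_D|P|$ whenever $P\in\mathcal P$ and $x,x'$ lie in one subcube. Also cover the unit sphere of $\mathbb R^{n_f}$ by finitely many *caps* of positive measure and diameter at most $1/8$. For $n_f=1$, the caps are $\{1\}$ and $\{-1\}$.

For $t\in(0,1]$, call a set of samples *$t$-complete* if, for every cap, it contains a sample with $|w_i|\ge1-t/8$ and $w_i/|w_i|$ in that cap. Call a cube *$t$-rich* if the samples in each of its subcubes form a $t$-complete set.

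**Lemma 5.** *Let $D$ be a $t$-rich cube of side $\zeta$. For each fixed $x\in D$ and $|h|\le1$,*
$$\min_D|g|^2+h^\top g(x)\preceq C\zeta^\nu[g]_D+t.$$

*Proof.* Let $J\doteq\{i:x_i\in D,\ |w_i|\ge1-t/8\}$. Take $P\in\mathcal P$ with $\max_D|P|=|P(x')|=1$. The subcube containing $x'$ contains a sample $i\in J$ with $|w_i-P(x')|\le1/4$. For this sample, $w_i^\top P(x_i)\ge1-\frac14-\frac18\ge\frac12$. By homogeneity,
$$\max_{i\in J}2w_i^\top P(x_i)\ge\max_D|P|\ge-h^\top P(x)\qquad\text{for all }P\in\mathcal P.$$
By separation in the dual of $\mathcal P$, there are weights $\lambda_i\ge0$ with $\sum_{i\in J}\lambda_i=1$ such that
$$\sum_{i\in J}2\lambda_iw_i^\top P(x_i)=-h^\top P(x)\qquad\text{for all }P\in\mathcal P.$$
For $i\in J$, we have $\phi_i(g)\ge|g(x_i)|^2-2w_i^\top g(x_i)-t$. Therefore
$$\sum_{i\in J}\lambda_i\phi_i(g)\ge\min_D|g|^2+h^\top g(x)-3\max_D|g-P_g|-t,$$
and (13) gives the claim. $\square$

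### D. Proof of the upper bounds

Let $\gamma=1$ for Theorem 1 and $\gamma=\gamma_{\rm u}$ for Theorem 2. In this section, all scales are computed with $N/b$ in place of $N$, where $1\le b\le N$ is chosen at the end. The three products in (6) then equal $b$. Constants in steps 1–3 do not depend on $b$.

Partition $\mathcal X$ into $\lceil1/r\rceil^d$ congruent *cells*, and separately into $\lceil1/r_*\rceil^d$ congruent *fine cubes*. A fine cube is *good* if it is $r_*^\nu$-rich. For each fixed $x_0$ in a good fine cube and each unit vector $h$, Lemma 5 and (12) give
$$h^\top g(x_0)\preceq Cr_*^\nu. \tag{15}$$
A cell $D$ is *good* if each of its subcubes $D'$ satisfies
$$\min_{D'}|g|^2\preceq C_1\big(r^{2\nu}[g]_D^2+\tau\big), \tag{16}$$
where $C_1$ is a sufficiently large constant.

*1) For large $b$, each cell and each fine cube is good with probability at least $1-Ce^{-cb}$.*

By Assumption 1, a noise vector has norm at least $1-t/8$ and direction in a given cap with probability at least $ct$.

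For Theorem 1, distribute half of the inputs as evenly as possible among the centers of the subcubes of the cells. Distribute the other half among the centers of the subcubes of the fine cubes. Since $Nr^d\ge b$ and $Nr_*^d\ge b$, each center receives at least $cNr^d$ or $cNr_*^d$ samples, respectively.

A fine cube thus fails to be good with probability at most $C\exp(-cNr_*^{d+\nu})=Ce^{-cb}$. Likewise, the samples at the center $z$ of a subcube of a cell are $\tau$-complete except with probability $C\exp(-cNr^d\tau)=Ce^{-cb}$. If they are, their noise vectors of norm at least $1-\tau/8$ have the origin in their convex hull. The corresponding convex combination of the $\phi_i$ is at least $|g(z)|^2-\tau$. This proves (16).

For Theorem 2, a cube of side $\zeta$ fails to be $t$-rich with probability at most $C\exp(-cN\zeta^dt)$. This settles the fine cubes.

Next, divide a subcube $D'$ of a cell into $m\doteq\lceil r/\rho\rceil^d$ congruent cubes. Their sides lie in $[\rho/(4L),\rho]$, so each fails to be $\tau$-rich with probability at most $Ce^{-cb}$. By Markov's inequality, at least half of them are $\tau$-rich except with probability $Ce^{-cb}$.

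On that event, average Lemma 5 with $h=0$ over the rich cubes. Their squared seminorms sum to at most $[g]_D^2$, so the Cauchy–Schwarz inequality gives
$$\min_{D'}|g|^2\preceq C\rho^\nu m^{-1/2}[g]_D+\tau\le Cr^\nu(\rho/r)^s[g]_D+\tau.$$
Since $\gamma_{\rm u}-1=d/(2s)$, we have $(\rho/r)^s=\sqrt\tau$, and (16) follows.

*2) Few tubes.* For a cell $D$, put $V_D(g)\doteq\max_D|g|+r^\nu[g]_D$. On a subcube containing a maximizer of $|P_g|$, we have $|P_g|\ge\frac78\max_D|P_g|$. Together with (13), this yields
$$V_D(g)^2\le C\sum_{D'}\min_{D'}|g|^2+Cr^{2\nu}[g]_D^2,$$
where the sum runs over the subcubes of $D$.

Let $\mathcal G$ be a group of at most $\lceil2^dM_0\rceil$ good cells. By (16), (12) and $M_0\tau=r^{2\nu}$,
$$\sum_{D\in\mathcal G}V_D(g)^2\preceq C\big(r^{2\nu}[g]_{\mathcal X}^2+M_0\tau\big)\preceq Cr^{2\nu}.$$
Consequently,
$$\max_{D\in\mathcal G}V_D(g)\le r^\nu+r^{-\nu}\sum_{D\in\mathcal G}V_D(g)^2\preceq Cr^\nu. \tag{17}$$
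By Lemma 4, one dual tube has outer radius at most $Cr^\nu$ on all cells of $\mathcal G$.

There are at most $2^dr^{-d}=2^dK_0M_0$ cells, so $K$ groups cover the good ones. Set $C_2\doteq2^{d+1}n_f$. If $K<C_2K_0$, then $r^\nu\le CR_\gamma(N/b,K)$, and these tubes are the required family.

*3) Many tubes.* Let $K\ge C_2K_0$, so that $K_0=r^{-d}$. Divide each cell into $j^d$ congruent pieces, where $j\doteq\lfloor(K/(C_2K_0))^{1/d}\rfloor\ge1$.

Consider a piece $U$ of a good cell $D$ that contains a point $x_0$ of a good fine cube. For a fixed unit vector $h$, (14), (15) and (17) give
$$\max_{x\in U}h^\top g(x)\le h^\top g(x_0)+Cj^{-\bar\nu}V_D(g)\preceq C\big(r_*^\nu+r^\nu(K_0/K)^{\bar\nu/d}\big).$$
Apply Lemma 4 to each such piece and each of the $2n_f$ signed coordinate vectors $h$. This uses at most $2n_f\cdot2^dK_0j^d\le K$ dual tubes. Their intersection has outer radius at most $CR_\gamma(N/b,K)$ on all these pieces.

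*4) Choice of $b$.* In both cases, $\overline W_{\mathcal F}(x)\le CR_\gamma(N/b,K)$ at every $x$ that lies in a good cell and in a good fine cube. By step 1, the remaining points have expected volume at most $Ce^{-cb}$.

Choose a constant $b$ with $Ce^{-cb}\le\delta^2$ and apply Markov's inequality. Replacing $N/b$ by $N$ changes each scale by a bounded factor. This proves statements ii) of Theorems 1 and 2 for $N\ge b$. For $N<b$, they follow from $\max_{\mathcal X}|g|\le C(1+\|g\|^2)\preceq C$ and Lemma 4, because $R_\gamma\ge N^{-\nu/(\nu+d)}\ge c$.

Step 2 with $K=\lceil N^{d/(2\nu\gamma+d)}\rceil$ uses one tube at each point of a good cell. It therefore gives the upper bound in Corollary 1.

Finally, there are at most $2^{d+1}N$ cells and fine cubes. For $b=C\log N$, a union bound shows that all of them are good with probability at least $1-\delta$. The finitely many $N$ with $N<b$ are handled as before. This gives the bound $CR_\gamma(N/\log N,K)$ on all of $\mathcal X$. $\square$
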